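# Bayesian Optimization on Factor Graphs Is NP-Hard Under Its Own Prior, on Graded Grids or with Warped Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional Bayesian Optimization (BO) often models the objective as a sum of $n$ independent Gaussian processes on a factor graph. Classical hardness results do not apply to this model, because its objective is a random draw. We prove NP-hardness for such draws. The factor graph is adversarial, with bounded factor size and degree. The factors are zero-mean samples with squared-exponential, Matérn or rational quadratic kernels, whose hyperparameters do not depend on $n$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, we obtain two results. (i) On suitable models, any polynomial-time algorithm misses the maximum by at least 20% at each of polynomially many steps, with high probability. This holds for stationary kernels on any sufficiently long graded grid, such as $\{2^{-1},\dots,2^{-K}\}^d$, and on the cube when each factor warps its inputs. (ii) With identically distributed pairwise factors and variables ranging over powers of two, the regret is still $\Omega(n)$ per step. Under the randomized Exponential Time Hypothesis, this second bound persists for running times $2^{n^{1-\delta}}$. The case of unwarped stationary kernels on the cube remains open.

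## 1 Introduction

Bayesian Optimization maximizes an expensive function $f$ by treating it as a sample of a Gaussian process (GP). In high dimension, one commonly assumes that $f$ is a sum of independent factors, each depending on a few variables. This keeps the number of queries small. Choosing each query, however, requires a nonconvex maximization over a factor graph.

Several works have enlarged the class of graphs for which this maximization is attempted, from disjoint factors [1] to overlapping ones [2, 3]. Bardou, Thiran and Begin [4] take the last step. Their algorithm DuMBO uses the Alternating Direction Method of Multipliers (ADMM), and aims at global maximization and no-regret performance with no restriction on the decomposition. Can any algorithm achieve this at polynomial cost and with a polynomial rate of convergence?

The NP-hardness of maximizing a sum of arbitrary factors does not answer the question. Under the Bayesian assumption, a reduction may choose the graph, the domain and the hyperparameters, but it cannot choose a single value of $f$. With the usual kernels, $f(x)$ even has the same centered law at every point $x$. One could therefore hope that typical draws are easy.

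We show that they can be NP-hard. On a grid whose points accumulate somewhere, different regions offer many nearly independent values to different lengthscales. A variable must then decide which of its factors to help, and the graph can turn these decisions into a hard combinatorial problem. We derive a loss of $1-\sqrt{1-1/e}\approx20.5\%$ of the optimum. A second construction needs only identically distributed factors of size two.

## 2 Background

### 2.1 State of the Art

Let $f^*=\max_{\mathcal D}f$. The immediate regret of the query $x^t$ is $r_t=f^*-f(x^t)$, and the cumulative regret is $R_T=\sum_{t\le T}r_t$.

**Decomposing algorithms.** GP-UCB [5] has sublinear regret if its acquisition function is maximized exactly. Rolland et al. [2] maximize an additive acquisition function at a cost exponential in the treewidth. Hoang et al. [3] use max-sum message passing. The cost bound of DuMBO [4] is polynomial apart from the number of ADMM iterations.

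**Adversarial objectives.** Maximizing a sum of pairwise factors is NP-hard [6]. Wycoff [7] proves that UCB and expected improvement are NP-hard to maximize for a spherical-linear model, using an adversarial data set.

**Random objectives.** For spin glasses, overlap gap arguments exclude local and Lipschitz algorithms [8, 9], and computing the partition function exactly is hard on average [10]. The closest result is due to Gamarnik, Goldberg and Weber [11]: maximum-weight independent set remains hard to approximate with i.i.d. exponential weights. There, deterministic constraints carry the hardness. Set cover has also been embedded in the covering radius of linear codes [12]. We know of no earlier NP-hardness result for zero-mean, constant-variance GP factors on a product domain.

### 2.2 Hardness Under the Prior

Table 1 summarizes our results. As in [4], the Maximum Factor Size (MFS) is denoted by $\bar d$.

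*Table 1: Regret at each step for polynomial-time algorithms on the hard models, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. All degrees are bounded.*

| Result | Range of a variable | Kernels | MFS | Regret |
|---|---|---|---|---|
| Theorem 5.1(a) | long graded grid | stationary, with factor-dependent hyperparameters | constant | $\ge0.2f^*$ |
| Theorem 5.1(b) | $[0,1]$ | factor-dependent warping | constant | $\ge0.2f^*$ |
| Theorem 5.2 | consecutive powers of two | one stationary kernel | 2 | $\Omega(n)$ |

Two ideas come from earlier work. Factors competing for the entropy of shared variables appear in the nonhierarchical random energy model of Bolthausen and Kistler [13]. Our covering instances are those of Feige [14], replicated in the manner of Khot et al. [15].

Section 3 sets up the problem, Section 4 gives the constructions, and Section 5 states the main theorems. The proofs are in the appendices.

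## 3 Problem Formulation and First Results

### 3.1 Core Assumptions

The domain $\mathcal D$ is a product of $d$ compact subsets of $\mathbb R$. Factor $i$ uses the variables in $\mathcal V_i$, and variable $j$ occurs in the nonempty set of factors $\mathcal F_j$. We fix a kernel profile $\kappa$ throughout.

**Assumption 3.1.** In every dimension, $\kappa(\|x-x'\|_2)$ is the covariance of a centered GP with continuous sample paths. Moreover, $\kappa(0)=1$, $\kappa(r)\log r\to0$ as $r\to\infty$, and $\kappa$ is computable in polynomial time.

This covers the squared-exponential, Matérn and rational quadratic kernels with rational parameters. By Schoenberg's theorem [16], $s\mapsto\kappa(\sqrt s)$ is convex and strictly decreasing.

**Assumption 3.2.** The objective is $f=\sum_{i=1}^nf^{(i)}$, where
$$f^{(i)}(x)=w_i\,Z_i\big(\phi_i(x_{\mathcal V_i})\big).$$
The $Z_i$ are independent centered GPs with covariance $\kappa(\|x-x'\|_2)$, and the continuous scalar map $\phi_i$ acts on each coordinate.

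A factor is *stationary* if $\phi_i(x)=x/\ell_i$. It is *warped* if $\phi_i(x)=I_i(x)/\ell_i$ for a Beta distribution function $I_i$, as in [17].

A *model* specifies the graph, the domain and the pairs $(w_i,\phi_i)$. A family of models is *bounded* if factor sizes and degrees are bounded, and the ranges of the variables and the pairs $(w_i^2,\phi_i)$ come from fixed finite lists with rational parameters.

**Assumption 3.3.** An algorithm is a randomized Turing machine that knows the model. A query $x$ returns every $f^{(i)}(x)$ with independent $\mathcal N(0,\sigma^2/n)$ noise, for a fixed rational $\sigma>0$. The algorithm is *efficient* if step $t$ takes time polynomial in $n$ and $t$.

The sum of these values is the usual observation with noise variance $\sigma^2$. Our lower bounds therefore apply with or without decomposed outputs, and with or without central coordination.

### 3.2 Gaussian Estimates

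We use three standard facts [18]. Let $m_N$ be the expected maximum of $N$ independent standard normal variables.

- **(G1)** Let $Y$ be the supremum of a centered continuous GP on a compact set, with variances at most $v$. Then $Y-\mathbb EY$ is sub-Gaussian with variance proxy $v$. Hence, for $M$ such suprema with arbitrary dependence,
$$\mathbb E\max_aY_a\le\max_a\mathbb EY_a+\sqrt{2v\log M}.$$
- **(G2)** If every increment of one centered GP has at least the variance of the corresponding increment of another, its expected supremum is at least as large (Sudakov–Fernique).
- **(G3)** We have $m_N=\sqrt{2\log N}-o(1)$. By (G2), $N$ centered jointly Gaussian variables with variance $v$ and correlations at most $r$ have expected maximum at least $\sqrt{v(1-r)}\,m_N$.

### 3.3 What Can Be Achieved

Bounded families on finite grids are statistically easy. Indeed, $\log|\mathcal D|$, the rank of the kernel and the variance of $f(x)$ are all $O(n)$, and the information gain is $O(n\log(nT))$. After rescaling, Theorem 1 of [5] shows that exact GP-UCB satisfies
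$$R_T=\tilde O\big(n^{3/2}\sqrt T\big)\tag{1}$$
with probability at least $0.9$. In particular, $R_T/T=o(n)$ at $T=n^2$.

A constant fraction of the optimum is also easy to reach once the factors are known. Visit the variables in a uniformly random order. Let each variable maximize the sum of the factors in which it comes last, and call the result $\hat x$.

**Proposition 3.4.** *Under Assumptions 3.1 and 3.2, $\mathbb Ef(\hat x)\ge\mathbb Ef^*/\bar d$.*

For bounded MFS, the question is therefore whether this fraction can approach one.

## 4 Encoding Choices in a Zero-Mean Prior

### 4.1 Switches

**Definition 4.1.** Let $L\ge2$ and $0<\eta<1$. An *$(L,\eta)$-switch* on a compact set $A\subset\mathbb R$ consists of a partition $A=A_1\cup\dots\cup A_L$, continuous maps $\phi_l:A\to\mathbb R$ and integers $h_l\ge1/\eta$ such that, for every $l$:

- **(S1)** $\phi_l(A_l)$ contains at least $e^{(1-\eta)h_l}$ points at mutual distance at least $1/\eta$;
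- **(S2)** $\phi_l(A_l)$ is covered by at most $e^{(1+\eta)h_l}$ intervals of length $\eta$, and $\phi_l(A\setminus A_l)$ by at most $e^{\eta h_l}$ such intervals;
- **(S3)** $\phi_l(A_{l+1}\cup\dots\cup A_L)$ has diameter at most $\eta$.

A variable in $A_l$ offers many nearly independent values to factors that use $\phi_l$, and comparatively few to the others.

A *graded grid* is a set $\{a_1,\dots,a_K\}$, where $(a_p)$ is a convergent sequence of distinct rationals. Examples are $a_p=2^{-p}$ and $a_p=1/p$.

**Lemma 4.2.** *Fix $L$ and $\eta$.*

*(a) For every such sequence and all sufficiently large $K$, the graded grid carries an $(L,\eta)$-switch with $\phi_l(x)=x/\ell_l$.*

*(b) The interval $[0,1]$ carries an $(L,\eta)$-switch with all $h_l$ equal and $\phi_l=I_l/\ell$, where the $I_l$ are Beta distribution functions with integer parameters.*

An *$(L,s)$-graph* is a factor graph with $n=sd$ factors, each having a level in $\{1,\dots,L\}$, in which every variable occurs in exactly $s$ factors of each level. A choice $\tau\in\{1,\dots,L\}^d$ *covers* a factor of level $l$ if one of its variables has $\tau_j=l$. Let $\mathrm{cov}$ be the largest fraction of factors covered by one choice.

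Given a switch, we put $\mathcal D=A^d$ and give each factor of level $l$ the map $\phi_l$ and the weight $(2h_l)^{-1/2}$.

**Proposition 4.3.** *For this model,*
$$\mathbb Ef^*\le\big(\sqrt{\mathrm{cov}}+o(1)\big)\sqrt{nd}.$$
*If $\mathrm{cov}=1$, then $\mathbb Ef^*\ge(1-o(1))\sqrt{nd}$. Here $o(1)$ vanishes as $\eta\to0$, uniformly over graphs and switches with given $L$, $s$ and $\bar d$.*

**Lemma 4.4** (after [14, 15]). *For every $\varepsilon>0$ there are $L,s,\bar d$ such that it is NP-hard to distinguish $\mathrm{cov}=1$ from $\mathrm{cov}\le1-1/e+\varepsilon$ on $(L,s)$-graphs of MFS at most $\bar d$.*

### 4.2 Identically Distributed Pairwise Factors

The second construction uses a single kernel. Let $H=(V,E)$ be a 3-regular graph with maximum cut size $\mathrm{MC}(H)$. We create:

- a variable $z_v\in\mathcal Z$ for each vertex and a variable $x_e\in\mathcal X$ for each edge;
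- pendant variables $y_{v,1},\dots,y_{v,m}\in\mathcal Y$ for each vertex;
- a factor on $(z_v,x_e)$ whenever $v\in e$, and a factor on each $(z_v,y_{v,r})$.

All $n=(m+3)|V|$ factors have covariance $\kappa(\|x-x'\|_2)$.

**Proposition 4.5.** *For every $C$, there are an integer $m$, finite sets $\mathcal X,\mathcal Y,\mathcal Z$ of consecutive powers of two, and constants $c_0\in\mathbb R$ and $c_1\ge C$ such that every 3-regular $H$ satisfies*
$$\big|\,\mathbb Ef^*-c_0|V|-c_1\mathrm{MC}(H)\,\big|\le5|E|.$$

## 5 Hardness of No-Regret Optimization

Assumptions 3.1–3.3 hold throughout this section. Put $\rho=\sqrt{1-1/e}=0.7950\ldots$

**Theorem 5.1.** *Fix $0<\varepsilon<1-\rho$. Consider either*

*(a) stationary factors on $\{a_1,\dots,a_K\}^d$, for any convergent sequence of distinct rationals and any sufficiently large fixed $K$; or*

*(b) warped factors on $[0,1]^d$, with a common variance and a common lengthscale.*

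*In each case there are a bounded family of models and a constant $c>0$ with the following properties.*

1. *It is NP-hard to distinguish $\mathbb Ef^*\ge(1-\varepsilon)\sqrt{nd}$ from $\mathbb Ef^*\le(\rho+\varepsilon)\sqrt{nd}$.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every efficient algorithm and every $C\ge1$, there are infinitely many models in the family on which, with probability at least $1-n^{-C}$,*
$$f^*\ge cn\qquad\text{and}\qquad r_t\ge(1-\rho-\varepsilon)f^*\quad\text{for all }t\le n^C.$$

Taking $\varepsilon=0.004$ gives the 20% loss. The fraction is measured from a natural baseline, since a blind guess has expected value zero. Part 1 contrasts with Meka's approximation scheme for the expected supremum of a GP whose index set is listed explicitly [19].

**Theorem 5.2.** *There are a bounded family and a constant $c>0$ as follows. All factors have size two, act on distinct pairs and have covariance $\kappa(\|x-x'\|_2)$. Each variable ranges over one of three fixed sets of consecutive powers of two. Moreover:*

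1. *It is NP-hard to approximate $\mathbb Ef^*$ within $cn$.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every efficient algorithm and every $C\ge1$, there are infinitely many models on which $\min_{t\le n^C}r_t\ge cn$ with probability at least $1-n^{-C}$.*
3. *Under the randomized Exponential Time Hypothesis, the same conclusion holds for all queries of any algorithm with total running time at most $2^{n^{1-\delta}}$, for any fixed $\delta\in(0,1)$.*

**Corollary 5.3.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm satisfies $\mathbb ER_T=O(n^aT^{1-b})$, with constants $a$ and $b>0$, on any of these families.*

*For the families on grids, there is also a constant $c'>0$ for which no polynomial-time solver has the following guarantee: on every model, with probability at least $1/2$, it maximizes within $c'n$ all the acquisition functions met during the first $n^2$ steps of GP-UCB run with that solver.*

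These results are compatible with $R_T/T\to0$ for each fixed model. They exclude a polynomial rate of convergence at polynomial cost per step, for ADMM-based methods as for any others.

## 6 Conclusion

On graded grids, or with warped inputs, a zero-mean GP prior does not make arbitrary factor graphs tractable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A polynomial guarantee must restrict the graph, the kernels or the geometry of the domain, even when factor sizes and degrees are bounded.

The constants in our constructions are very large, so the theorems do not predict performance on practical benchmarks. They also leave open unwarped stationary kernels on a cube or a uniform grid. There, a variable can serve several lengthscales at once, and our reductions do not apply.

## A Greedy Maximization

*Proof of Proposition 3.4.* For $j\in\mathcal V_i$, let the $g_{ij}$ be independent centered GPs in one variable, with covariances $w_i^2\kappa(|\phi_i(a)-\phi_i(a')|)$. The function $s\mapsto1-\kappa(\sqrt s)$ is concave and vanishes at zero, so it is subadditive. Thus (G2) gives
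$$\mathbb Ef^*\le\sum_j\mathbb E\max_a\sum_{i\in\mathcal F_j}g_{ij}(a).$$

Fix the order. The factors in which $j$ comes last are independent of all earlier choices. Given those choices, they are distributed as the corresponding $g_{ij}$. Variable $j$ comes last in $\mathcal V_i$ with probability $1/|\mathcal V_i|$. Jensen's inequality over the order, followed by (G2), yields
$$\mathbb Ef(\hat x)\ge\sum_j\mathbb E\max_a\sum_{i\in\mathcal F_j}\frac{g_{ij}(a)}{|\mathcal V_i|}\ge\frac1{\bar d}\sum_j\mathbb E\max_a\sum_{i\in\mathcal F_j}g_{ij}(a).\qquad\square$$

## B Switches and the Expected Maximum

*Proof of Lemma 4.2.* (a) Set $K_0=0$ and proceed by induction on $l$. Let $P(\ell)$ be the largest size of an $(\ell/\eta)$-separated subset of $\{a_p:p>K_{l-1}\}$. This number is finite and tends to infinity as $\ell\to0$. By maximality, the whole tail is covered by $\lceil2/\eta^2\rceil P(\ell)$ intervals of length $\eta\ell$.

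Choose a rational $\ell_l$ so small that $h_l=\lceil\log P(\ell_l)\rceil$ satisfies
$$e^{\eta h_l}\ge\max\{e,\ \lceil2/\eta^2\rceil,\ K_{l-1}+1\}.$$
Then choose $K_l$ so large that $A_l=\{a_p:K_{l-1}<p\le K_l\}$ contains a largest separated subset and $\{a_p:p>K_l\}$ has diameter at most $\eta\ell_l$.

This gives (S3). Property (S1) follows from $P(\ell_l)\ge e^{h_l-1}$. The first part of (S2) follows from $P(\ell_l)\le e^{h_l}$. For the second, $K_{l-1}+1$ intervals suffice. At the last step, any sufficiently large $K_L=K$ is allowed.

(b) Let $A_1,\dots,A_L$ be consecutive intervals of length $1/L$. Put $h_l=h$ and $J=1/\ell=\lceil e^h\rceil$. Let $I_l$ be the distribution function of
$$\mathrm{Beta}\big((2l-1)\lambda,\ (2L-2l+1)\lambda\big).$$
Its mean is the midpoint of $A_l$, and its variance vanishes as $\lambda\to\infty$. Choose the integer $\lambda$ so that the mass outside $A_l$ is at most $\eta/J$ for every $l$.

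Then $\phi_l=JI_l$ maps the earlier intervals into $[0,\eta]$ and the later ones into $[J-\eta,J]$. It maps $A_l$ onto an interval of length between $J-1$ and $J$. All three properties hold when $h$ is large. $\square$

*Proof of Proposition 4.3.* Since $n=\sqrt s\sqrt{nd}$, an error of $o(1)$ per factor is negligible.

**Rounding.** By (S2), there is a map $\psi_l:A\to\mathbb R$ with $|\psi_l-\phi_l|\le\eta$ that takes at most $e^{(1+\eta)h_l}$ values on $A_l$ and at most $e^{\eta h_l}$ elsewhere. For a factor $i$ of level $l$, define $\tilde f^{(i)}$ by replacing $\phi_l$ with $\psi_l$.

Consider the cubes of half-side $2\eta$ centered at the points of $\psi_l(A)^{\mathcal V_i}$. There are at most $e^{3\bar dh_l}$ of them. Let $\omega_i$ be the largest oscillation of $(2h_l)^{-1/2}Z_i$ on one of these cubes.

The expected oscillation of $Z_i$ on a single cube is $o(1)$, by stationarity, continuity and dominated convergence. Its increments there have variance at most $v_\eta=2(1-\kappa(4\eta\sqrt{\bar d}))=o(1)$. By (G1),
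$$\mathbb E\omega_i\le o(1)+\sqrt{3\bar d\,v_\eta}=o(1).\tag{2}$$
Also $|f^{(i)}-\tilde f^{(i)}|\le\omega_i$ everywhere.

**Upper bound.** A point $x$ determines a choice $\tau$ through $x_j\in A_{\tau_j}$. If a factor $i$ of level $l$ is not covered, its rounded input lies in $\psi_l(A\setminus A_l)^{\mathcal V_i}$, which has at most $e^{\eta\bar dh_l}$ points. Let $\omega_i'$ be the maximum of $|\tilde f^{(i)}|$ over these inputs. By (G1) and $h_l\ge1/\eta$,
$$\mathbb E\omega_i'\le\sqrt{(\bar d+1)\eta}.$$

Let $Y_\tau$ be the maximum over $\prod_jA_{\tau_j}$ of the sum of the covered $\tilde f^{(i)}$. Then
$$f^*\le\max_\tau Y_\tau+\sum_i(\omega_i+\omega_i').$$

Fix $\tau$. Let $d_l$ count the variables with $\tau_j=l$, and let $n_l$ count the covered factors of level $l$. The sum of these factors has variance $n_l/(2h_l)$. It depends on $x$ only through $\psi_l(x)$, which takes at most $e^{(d_l+\eta d)h_l}$ values. By (G1) and Cauchy–Schwarz,
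$$\mathbb EY_\tau\le\sum_l\sqrt{n_l(d_l+\eta d)}\le\sqrt{\mathrm{cov}\cdot nd\,(1+L\eta)}.$$
Each $Y_\tau$ is a maximum of centered Gaussians of variance at most $\eta n/2$. By (G1), maximizing over the $L^d$ choices adds at most $\sqrt{\eta\,nd\log L}$. This proves the upper bound.

**Lower bound.** Let $\tau$ cover all factors. Each variable covers exactly $s$ factors and $n=sd$, so every factor is covered by exactly one variable.

Let $P_l\subset A_l$ contain one preimage of each point given by (S1). Start each $x_j$ at a fixed point of $P_{\tau_j}$. For $l=1,\dots,L$ in turn, reset every variable with $\tau_j=l$ to the point of $P_l$ that maximizes the sum of its $s$ factors of level $l$.

The other variables of those factors do not move during stage $l$, and their current values depend only on factors of lower levels. Conditionally on these values, the sum being maximized is a centered Gaussian vector indexed by $P_l$. Its variance is $s/(2h_l)$ and its correlations are at most $\kappa(1/\eta)$. By (G3), its expected maximum is at least $(1-o(1))\sqrt s$.

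Later stages move variables only within $A_{l+1}\cup\dots\cup A_L$. By (S3), all these moves together change a factor $i$ of level $l$ by at most $\omega_i$. By (2), the final point has expected value at least $(1-o(1))d\sqrt s=(1-o(1))\sqrt{nd}$. $\square$

## C The Covering Problem

We use the Label Cover theorem, which follows from the PCP theorem and parallel repetition [20], in the regular form of [14, Section 2]. For every $\delta>0$ there are finite sets $\Sigma,\Gamma$ and integers $D_U,D_W$ for which the following problem is NP-hard.

The input is a bipartite graph on $U\cup W$, with degrees $D_U$ on $U$ and $D_W$ on $W$, and a surjection $\pi_{uw}:\Sigma\to\Gamma$ for each edge. Labelings $a:U\to\Sigma$ and $b:W\to\Gamma$ satisfy an edge if $\pi_{uw}(a(u))=b(w)$. One must decide whether all edges can be satisfied, or at most a fraction $\delta$.

*Proof of Lemma 4.4.* Fix a large integer $k$ and take $\delta=k^{-7}$. Put $L=|\Sigma|$, and identify both $\Sigma$ and the set of levels with $\mathbb Z_L$.

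An *element* is a tuple $\alpha=(w,u_1,\dots,u_k,\chi)$, where the $u_p$ are neighbors of $w$, possibly repeated, and $\chi:\Gamma\to\{1,\dots,k\}$. Let $S_{u,a}$ consist of the elements for which some $p$ satisfies $u_p=u$ and $\chi(\pi_{uw}(a))=p$. Such a $p$ is unique, so
$$|S_{u,a}|=s:=D_UD_W^{k-1}k^{|\Gamma|}.$$
There are $s|U|$ elements in total.

The variables are the pairs $(u,r)\in U\times\mathbb Z_L$. The factors are the pairs $(\alpha,l)$. Factor $(\alpha,l)$ has level $l$ and uses $(u,r)$ exactly when $\alpha\in S_{u,r+l}$. This is an $(L,s)$-graph of MFS at most $kL$.

**Completeness.** If $(a,b)$ satisfies all edges, put $\tau_{(u,r)}=a(u)-r$. Then $(\alpha,l)$ is covered by the variable $(u_p,a(u_p)-l)$, where $p=\chi(b(w))$.

**Soundness.** Suppose at most a fraction $\delta$ of the edges can be satisfied. Given $\tau$, define the lists
$$\Lambda_{u,l}=\{r+l:\tau_{(u,r)}=l\}.$$
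For each $u$ we have $\sum_l|\Lambda_{u,l}|=L$. Draw a uniformly random factor $(\alpha,l)$. Then $X=\sum_p|\Lambda_{u_p,l}|$ has mean $k$. Put $\Pi_p=\pi_{u_pw}(\Lambda_{u_p,l})$.

Fix $l$ and $p\ne p'$. Let $\beta$ be the probability that the two lists have size at most $k^2$ and $\Pi_p\cap\Pi_{p'}\ne\emptyset$. Label each $u$ by a random member of $\Lambda_{u,l}$. Label each $w$ by projecting an independently drawn member of the list of a random neighbor. Use arbitrary labels when a list is empty. This satisfies an expected fraction at least $\beta/k^4$ of the edges, so $\beta\le k^4\delta$.

Hence the event that $X\le k^2$ and the sets $\Pi_p$ are not pairwise disjoint has probability at most $k^6\delta=1/k$.

The factor is uncovered exactly when $\chi(b)\ne p$ for all $p$ and all $b\in\Pi_p$. For disjoint $\Pi_p$, this has probability at least $(1-1/k)^X$ over $\chi$. When $X>k^2$, that expression is at most $e^{-k}$. By Jensen's inequality, the uncovered fraction is at least
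$$\mathbb E(1-1/k)^X-e^{-k}-\frac1k\ \ge\ (1-1/k)^k-e^{-k}-\frac1k.$$
This exceeds $1/e-\varepsilon$ for large $k$. $\square$

## D Pairwise Factors

We first show that pendant variables simulate independent noise, even at points far closer than one lengthscale. All factors in this appendix are independent and have covariance $\kappa(\|x-x'\|_2)$ on $\mathbb R^2$.

**Lemma D.1.** *For every finite $\mathcal Z\subset\mathbb R$ and $\eta>0$, there are an integer $m$, a finite set $\mathcal Y$ of consecutive powers of two and a constant $b_0$ with the following property. The vector*
$$B'(z)=\sum_{r=1}^m\max_{y\in\mathcal Y}f_r'(z,y)-b_0$$
*can be coupled with a standard normal vector $B$ so that $\mathbb E\max_{z\in\mathcal Z}|B'(z)-B(z)|\le\eta$.*

*Proof.* Let $M_Q$ be the coordinatewise maximum of $Q$ independent centered Gaussian vectors on $\mathcal Z$ with covariance $\kappa(|z-z'|)$. Its coordinates have a common mean and a common variance $v_Q$.

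Distinct Gaussian coordinates have correlation below one. Sibuya's theorem [21] states that their maxima, centered and multiplied by $\sqrt{2\log Q}$, converge jointly to independent Gumbel variables. The moments of each normalized maximum converge as well [22]. Consequently $v_Q\to0$, the fourth central moments are $O(v_Q^2)$, and the covariance matrix of $M_Q$ is $v_Q(I+o(1))$.

Take $m=\lceil1/v_Q\rceil$. By Lyapunov's central limit theorem, the centered sum of $m$ independent copies of $M_Q$ converges in law to $B$. Second moments are bounded, so it also converges in the Wasserstein distance $W_1$ for the maximum norm. Fix $Q$ so that this distance is below $\eta/2$.

Finally, put $\mathcal Y=\{2^{b+1},\dots,2^{b+Q}\}$. As $b\to\infty$, the correlations between the vectors $f_r'(\cdot,y)$ for different $y$ vanish. Their coordinatewise maximum thus converges to $M_Q$ in $W_1$. A large $b$ completes the proof. $\square$

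The contribution of one vertex, as a function of its three edge variables $\mathbf x=(x_1,x_2,x_3)$, is
$$G(\mathbf x)=\max_{z\in\mathcal Z}\Big[S(z,\mathbf x)+\sum_{r=1}^m\max_{y\in\mathcal Y}f_r'(z,y)\Big],\qquad S(z,\mathbf x)=\sum_{e=1}^3f_e(z,x_e).$$

**Lemma D.2.** *For every integer $q\ge2$ and every $\theta\in\mathbb R$, there are $m$, finite sets $\mathcal X,\mathcal Y,\mathcal Z$ of consecutive powers of two with $|\mathcal X|=q$, and a constant $b_1$ such that, under a coupling with independent standard normal variables $\xi_e(x)$,*
$$\mathbb E\max_{\mathbf x\in\mathcal X^3}\Big|G(\mathbf x)-b_1-\max\Big\{\theta,\sum_{e=1}^3\xi_e(x_e)\Big\}\Big|\le1.$$

*Proof.* Choose $q$ consecutive powers of two that are large enough for the covariance matrix of $(f_e(0,x))_{x\in\mathcal X}$ to be close to the identity. Then choose an integer $a$ large. By continuity of the sample paths, we obtain a coupling with
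$$\mathbb E\max_{\mathbf x}\sup_{0\le z\le2^{-a}}\Big|S(z,\mathbf x)-\sum_e\xi_e(x_e)\Big|\le\frac13.\tag{3}$$

For large $N$, choose $K=K(N)$ so that $\sqrt{2\log K}=2\sqrt{2\log N}-\theta+o(1)$. Let $\mathcal Z=\mathcal Z_0\cup\mathcal Z_1$, where
$$\mathcal Z_0=\{2^{-a-K+1},\dots,2^{-a}\},\qquad\mathcal Z_1=\{2^{-a+1},\dots,2^{-a+N}\}.$$
For now, replace the pendant sum by an independent standard normal vector $B$ on $\mathcal Z$.

Fix $\mathbf x$, and put $u=2\sqrt{2\log N}$ and $G_1=\max_{z\in\mathcal Z_1}[B(z)+S(z,\mathbf x)]$. This is a maximum of $N$ centered Gaussians of variance 4, so a union bound gives $\mathbb E(G_1-u)_+\to0$.

The largest $\lfloor N/2\rfloor$ points of $\mathcal Z_1$ give correlations at most $\kappa(2^{N/2-a})=o(1/N)$. By (G3), $\mathbb EG_1\ge u-o(1)$. Together these bounds give $\mathbb E|G_1-u|\to0$. The same argument gives $\mathbb E|\max_{\mathcal Z_0}B-\sqrt{2\log K}|\to0$.

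There are only $q^3$ values of $\mathbf x$. Using (3) on $\mathcal Z_0$, we conclude that for large $N$,
$$\mathbb E\max_{\mathbf x}\Big|\max_{z\in\mathcal Z}[B(z)+S(z,\mathbf x)]-\sqrt{2\log K}-\max\Big\{\theta,\sum_e\xi_e(x_e)\Big\}\Big|\le\frac23.$$
Fix such an $N$, and apply Lemma D.1 with $\eta=1/3$. $\square$

*Proof of Proposition 4.5.* Choose $q$ so that $c_1:=(1-2^{-1/2})m_q\ge C$. Apply Lemma D.2 with $\theta=3m_q/\sqrt2$, independently at every vertex. Then $|\mathbb Ef^*-b_1|V|-\mathbb E\Psi|\le|V|$, where
$$\Psi=\max_{\mathbf x}\sum_v\max\Big\{\theta,\sum_{e\ni v}\xi_{v,e}(x_e)\Big\}=\max_{R\subseteq V}\Big[\theta|V\setminus R|+\sum_e\max_{x\in\mathcal X}\sum_{v\in e\cap R}\xi_{v,e}(x)\Big].$$

Put $r_e=|e\cap R|$. The inner maximum has mean $m_q\sqrt{r_e}$ and, by (G1), variance at most $r_e$. Each edge has three nonempty subsets of endpoints. Replacing all inner maxima by their means therefore changes $\mathbb E\Psi$ by at most $(2+\sqrt2)|E|$.

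Since $\sum_er_e=3|R|$, the resulting expression is
$$\theta|V|+m_q\max_R\sum_e\Big(\sqrt{r_e}-\frac{r_e}{\sqrt2}\Big).$$
The summand vanishes for $r_e\in\{0,2\}$ and equals $1-2^{-1/2}$ for $r_e=1$. The expression is thus $\theta|V|+c_1\mathrm{MC}(H)$. Take $c_0=b_1+\theta$, and note that $|V|+(2+\sqrt2)|E|\le5|E|$. $\square$

## E From Expected Maxima to Regret

**Lemma E.1.** *Suppose a polynomial-time reduction maps an NP-hard promise problem to models of a bounded family, with $n$ growing with the instance, and to thresholds $\vartheta$. Suppose $\mathbb Ef^*\le\vartheta-cn$ on no-instances, for a fixed $c>0$. Suppose also that, on all large yes-instances, an efficient algorithm queries a point with $f\ge\vartheta+cn$ within $n^C$ steps with probability at least $n^{-C}/2$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* We simulate the observations of each factor by sequential Gaussian conditioning. The conditional variances, and the eigenvalues of the matrices being inverted, are at least $\sigma^2/n$. Precision polynomial in $n$ and in the algorithm's running time therefore reproduces the bits it reads within total variation distance $2^{-n}$.

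Run $n^{C+1}$ independent simulations. Accept if, at some step, the observed values sum to more than $\vartheta$. The noise in such a sum exceeds $cn/4$ in absolute value with probability $e^{-\Omega(n^2)}$.

On a no-instance, $f(x)$ has variance $O(n)$, so (G1) gives $f^*\le\vartheta-cn/2$ except with probability $e^{-\Omega(n)}$. A union bound shows that we reject with probability $1-o(1)$. On a yes-instance, some simulation succeeds with probability $1-o(1)$. $\square$

*Proof of Theorem 5.1.* Fix $L,s,\bar d$ by Lemma 4.4, then a small $\eta$, then a switch by Lemma 4.2. By Proposition 4.3, these choices can be made so that
$$\mathbb Ef^*\ge(1-\varepsilon/10)\sqrt{nd}\ \text{ on yes-instances},\qquad\mathbb Ef^*\le(\rho+\varepsilon/10)\sqrt{nd}\ \text{ on no-instances}.$$
The family is bounded, which proves part 1.

Recall that $\sqrt{nd}=n/\sqrt s$, and put $c=1/(2\sqrt s)$. On yes-instances, (G1) gives $f^*\ge(1-\varepsilon/5)\sqrt{nd}\ge cn$ except with probability $e^{-\Omega(n)}$.

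If part 2 fails, then on all large yes-instances, with probability at least $n^{-C}/2$, some query satisfies
$$f(x^t)\ge(\rho+\varepsilon)(1-\varepsilon/5)\sqrt{nd}\ge(\rho+4\varepsilon/5)\sqrt{nd}.$$
Lemma E.1 applies with $\vartheta=(\rho+\varepsilon/2)\sqrt{nd}$ and margin $\varepsilon n/(4\sqrt s)$. $\square$

*Proof of Theorem 5.2.* There is a constant $\gamma>0$ for which it is NP-hard, given a 3-regular graph $H$ and a number $k$, to distinguish $\mathrm{MC}(H)\ge k$ from $\mathrm{MC}(H)\le k-\gamma|E|$ [23, 24].

Apply Proposition 4.5 with $c_1\ge100/\gamma$, and put
$$\vartheta=c_0|V|+c_1(k-\gamma|E|/2).$$
Then $\mathbb Ef^*\ge\vartheta+45|E|$ on yes-instances and $\mathbb Ef^*\le\vartheta-45|E|$ on no-instances. Fixed rational approximations of $c_0$ and $c_1$ suffice to compute a separating threshold. Define the constant $c$ by $cn=10|E|$. This proves part 1.

On yes-instances, $f^*\ge\vartheta+35|E|$ except with probability $e^{-\Omega(n)}$. A query with $r_t<cn$ then has value at least $\vartheta+25|E|$. Lemma E.1 gives part 2.

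For part 3, Dinur's quasilinear PCP [25] and the linear-size reductions of [23, 24] turn a 3-SAT formula with $M$ clauses into such a graph with $M\operatorname{polylog}M$ edges. The simulation in Lemma E.1 now takes time $2^{O(n^{1-\delta})}=2^{o(M)}$, and its union bounds remain valid. By the sparsification lemma [26], this contradicts the randomized Exponential Time Hypothesis. $\square$

*Proof of Corollary 5.3.* For every $C\ge1$, part 2 of either theorem gives $\mathbb ER_T=\Omega(nT)$ at $T=n^C$ on infinitely many models. This contradicts the proposed bound once $bC>a$.

If the acquisition function of GP-UCB is maximized within $c'n$, the proof of Theorem 1 in [5] adds $c'n$ to its bound on each $r_t$. By (1), such a solver gives $R_T/T\le c'n+o(n)$ at $T=n^2$, with probability at least $0.4$. For small $c'$, this contradicts part 2 of the corresponding theorem. $\square$
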